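# ACCELERATING THE RELAXED PROJECTION METHOD FOR THE SPLIT FEASIBILITY PROBLEM WITHOUT LOSING FEJÉR MONOTONICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a consistent split feasibility problem in Hilbert spaces whose sets are level sets of convex functions with gradients Lipschitz on bounded sets. For every $1<p<\log_2(1+\sqrt2)=1.2715\ldots$ we construct a method whose smallest constraint violation after $N$ iterations is $O(N^{-p})$, in place of the classical $O(N^{-1})$. Every iteration is an under-relaxed projection onto one half-space built at the current point. The method has no momentum, needs no operator norm or Lipschitz constant, is Fejér monotone, and converges weakly to a solution. As a special case, suitably shortened Polyak steps attain every exponent below that of the silver stepsize schedule on smooth convex functions with a known, attained minimum value.

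**Key Words and Phrases:** Split feasibility problem, relaxed projection, Fejér monotonicity, silver stepsizes, Polyak stepsize.

**2020 Mathematics Subject Classification:** 47J25, 65K05, 90C25, 90C60.

## 1. Introduction

Let $A:\mathcal H\to\mathcal K$ be a bounded linear operator between real Hilbert spaces. The split feasibility problem (SFP) of Censor and Elfving [6] asks for a point $x$ such that
$$x\in C\quad\text{and}\quad Ax\in Q, \tag{1.1}$$
where $C$ and $Q$ are closed and convex. Its solution set $S$ is always assumed nonempty.

Byrne's CQ algorithm [5] requires the projections onto $C$ and $Q$ and a bound on $\|A\|$. When $C=\{c\le0\}$ and $Q=\{q\le0\}$, Yang [18], following Fukushima [7], replaced the two sets by the half-spaces $C_n,Q_n$ obtained by linearizing $c$ and $q$ at $x_n$ and $Ax_n$. The norm was then removed by Qu and Xiu [14] through an Armijo search, by Wang [17] through Tseng's splitting with such a search, and by López et al. [11] through steps of Polyak's type [13].

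These methods work from the current point alone, and they never move away from any solution. We ask whether a method with these properties has to be slow.

Suppose that $c$ and $q$ have Lipschitz gradients on bounded sets, and measure the violation by
$$F(x)=\max\{c(x),\,q(Ax),\,0\}. \tag{1.2}$$
Projecting onto $C_n\cap A^{-1}Q_n$ gives $F(x_{n+1})=O(\|x_{n+1}-x_n\|^2)$, and hence $\min_{n\le N}F(x_n)=O(1/N)$. Already for one constraint, no constant relaxation factor improves this worst-case order [9, Theorem 3.2]. The order $N^{-2}$ is available from momentum and accelerated level methods [12, 10], which carry auxiliary sequences of points.

For gradient descent, Altschuler and Parrilo [1] showed that stepsizes alone give the order $N^{-\log_2(1+\sqrt2)}$. This *silver* rate was explained by composition rules in [8, 19]. It was extended to proximal gradient steps in [4] and to relaxed proximal point steps in [16]. The recent preprint [20] studies stepsize acceleration of smooth unconstrained minimization with unknown smoothness constants.

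Two difficulties arise in carrying the silver rate over to relaxed projection methods. First, the proofs in [1, 4, 8, 16, 19] rely on cocoercivity or on exact proximal steps, whereas $F$ is nonsmooth and only its linearized model is available. Second, silver steps overshoot: they fail to be Fejér monotone even for $x^2/2$.

We overcome both difficulties with an arbitrarily small loss in the exponent. For each $1<p<\log_2(1+\sqrt2)$ we give an iteration
$$x_{n+1}=x_n+\lambda_n(P_{T_n}x_n-x_n),\qquad 0<\lambda_n\le1, \tag{1.3}$$
for which $\min_{n\le N}F(x_n)=O(N^{-p})$. The half-space $T_n\supseteq C_n\cap A^{-1}Q_n$ is defined by a nonnegative combination of the two current linearizations. No constant of the problem has to be known, and the bound does not depend on the dimension. To our knowledge, no order $N^{-p}$ with $p>1$ was known for (1.3) on this class, even with one constraint.

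There are three ingredients. We prove a version of the composition rule of [8, 19] for approximate subgradients. We control its errors by a graded mesh of short steps. Finally, we make the composition increasingly asymmetric as a long step comes closer to overshooting, which pays for the long steps that must be omitted.

## 2. Preliminaries

From now on $c:\mathcal H\to\mathbb R$ and $q:\mathcal K\to\mathbb R$ are convex and differentiable, with gradients Lipschitz on bounded sets. Thus $F$ is convex and Lipschitz on bounded sets, and $S=\{F=0\}$. A sequence is *Fejér monotone* if its distance to each point of $S$ is nonincreasing.

**Lemma 2.1** ([3, Theorem 2.16], [17, Lemma 2.3]). *A Fejér monotone sequence $(x_n)$ whose weak cluster points all lie in $S$ converges weakly to $\lim_nP_Sx_n$.*

Define the model
$$F_x(z)=\max\{c(x)+\langle\nabla c(x),z-x\rangle,\ q(Ax)+\langle A^*\nabla q(Ax),z-x\rangle,\ 0\}.$$
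Then $0\le F_x\le F$ and $F_x(x)=F(x)$. A *short step* from $x$ with parameter $\tau>0$ produces
$$y=\arg\min_z\Big\{F_x(z)+\frac{\|z-x\|^2}{2\tau}\Big\},\qquad g=\frac{x-y}{\tau}. \tag{2.1}$$
This is the minimax gradient step of [12, §2.3], with the model truncated at zero as in [2]. Explicitly, $g=\mu_1\nabla c(x)+\mu_2A^*\nabla q(Ax)$, where $(\mu_1,\mu_2)$ maximizes $\mu_1c(x)+\mu_2q(Ax)-\tau\|g\|^2/2$ over the triangle $\mu_i\ge0$, $\mu_1+\mu_2\le1$.

A short step may be prolonged by a *long step* from $y$ to $y-hg$, with $h\ge0$.

**Lemma 2.2.** *Let $T=\{z:F_x(y)+\langle g,z-y\rangle\le0\}$. Then $T\supseteq\{F_x=0\}\supseteq S$. If $h\|g\|^2\le F_x(y)$, then $x'=y-hg$ equals $x+\lambda(P_Tx-x)$ for some $\lambda\in(0,1]$, and*
$$\|x'-z\|^2\le\|x-z\|^2-\|x'-x\|^2,\qquad z\in S. \tag{2.2}$$

*Proof.* The inclusions follow from $g\in\partial F_x(y)$ and $0\le F_x\le F$. If $g=0$, then $T=\mathcal H$ and $x'=x$. Otherwise $P_Tx=x-(\tau+F_x(y)/\|g\|^2)g$, while $x'=x-(\tau+h)g$. This gives $\lambda$, and (2.2) is the usual inequality for an under-relaxed projection. □

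Fix $\Lambda>0$. Call a step $y=x-\tau g$ *admissible* if
$$F(z)\ge F(y)+\langle g,z-y\rangle-e\quad(z\in\mathcal H),\qquad e:=\tfrac12\Lambda\tau^2\|g\|^2. \tag{2.3}$$
This is a relative error condition of the kind used in [15]. Exact proximal steps for $F$ are admissible. So is (2.1) whenever it passes the test
$$F(y)\le F_x(y)+\tfrac12\Lambda\|y-x\|^2. \tag{2.4}$$

A *run* is a finite string of admissible steps, with long steps allowed between them. Suppose it starts at $x$ and ends at $b$. We attach three numbers to it:

- its *duration* $t$, the sum of all its parameters $\tau$ and $h$;
- its *slope* $\Gamma=\sqrt{1+7\Lambda\tau}\,\|g\|$, where $\tau,g$ belong to its last step;
- its *reserve*
$$R=\inf_{z\in\mathcal H}\big\{\|x-z\|^2-\|b-z\|^2-2t\,(F(b)-F(z))\big\}. \tag{2.5}$$

The run is *$\xi$-tight* if $R\ge(1-\xi)t^2\Gamma^2$.

For a single step, (2.3) gives $R\ge(1-\Lambda\tau)\tau^2\|g\|^2$. Since $(1-u)/(1+7u)\ge1-8u$ for $u\ge0$, a single step is $8\Lambda\tau$-tight.

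**Lemma 2.3.** *Join two runs with data $(t_i,\Gamma_i,R_i)$, $i=1,2$, and finite reserves by a long step $0\le h<t_2$. Let $t=t_1+h+t_2$, and let $R$ be the reserve of the joined run. Assume that the last parameter $\tau$ of the first run satisfies $\tau\le7t_2$, and also $\tau\le7h$ if $h>0$. Put $\bar M=(t+t_1)/(t_2-h)$. Then:*

(i) $R_2\le t_2^2\Gamma_1^2$;

(ii) $R\ge R_1+M(R_2-h^2\Gamma_1^2)$ *for every* $M\in[t/t_2,\bar M]$;

(iii) *if the runs are $\xi_1$-tight and $\xi_2$-tight, with $\xi_i\ge0$ and $\bar Mh^2\le(1-\xi_1)t_1^2$, then the joined run is $(\xi_2+\xi_1t_1^2/t^2)$-tight.*

*Proof.* Let the runs end at $a$ and $b$, and let $g,e$ belong to the last step of the first. Put $G=\|g\|$, $d=a-b$ and $\Delta=F(a)-F(b)$. The assumptions on $\tau$ give
$$h^2G^2+2he\le h^2\Gamma_1^2,\qquad t_2^2G^2+2t_2e\le t_2^2\Gamma_1^2. \tag{2.6}$$
Use (2.3) at $z=b$, and use (2.5) for the second run at $z=a$ and $z=b$:
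$$\Delta\le\langle g,d\rangle+e,\qquad R_2\le h^2G^2-\|d\|^2+2t_2\Delta,\qquad R_2\le\|d-hg\|^2. \tag{2.7}$$

(i) Let $r=\|d-hg\|$. If $r\le t_2G$, the third inequality suffices. Otherwise the first two give
$$R_2\le-r^2+2(t_2-h)Gr+2t_2hG^2+2t_2e\le t_2^2G^2+2t_2e,$$
because the middle expression decreases in $r$ for $r\ge t_2G$. Now apply (2.6).

(ii) By (2.3) and (2.6),
$$\|a-z\|^2-\|a-hg-z\|^2\ge2h(F(a)-F(z))-h^2\Gamma_1^2.$$
Adding the inequalities that (2.5) provides for the two runs, we obtain
$$R\ge R_1+R_2-h^2\Gamma_1^2+2(t_1+h)\Delta.$$
The second inequality of (2.7) gives $2t_2\Delta\ge R_2-h^2\Gamma_1^2$. Adding the second and third, and then using the first, gives
$$(t_2-h)\Delta\ge R_2-h^2G^2-he\ge R_2-h^2\Gamma_1^2.$$
These two bounds prove (ii) at the two ends of the interval, and hence throughout it.

(iii) Note that $\bar M(t_2^2-h^2)=t^2-t_1^2$. By (ii) and then (i),
$$R\ge\big((1-\xi_1)t_1^2-\bar Mh^2\big)\Gamma_1^2+\bar MR_2\ge(t^2-\xi_1t_1^2)\frac{R_2}{t_2^2}\ge(t^2-\xi_1t_1^2)(1-\xi_2)\Gamma_2^2.$$
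This implies the claim. □

**Lemma 2.4.** *Let $\Lambda t\le1/8$, $0<\xi\le1$ and $m=\lceil6\xi^{-1/2}\rceil$. Admissible steps with parameters*
$$\tau_i=t\,\frac{i^3-(i-1)^3}{m^3},\qquad i=m,m-1,\dots,1, \tag{2.8}$$
*taken in this order without long steps, form a $\xi$-tight run of duration $t$.*

*Proof.* The last $i$ steps have duration $s_i=ti^3/m^3$. We have $\tau_i\le3ti^2/m^3$, and $\tau_i\le7s_{i-1}$ for $i\ge2$. Join the steps from the last one backwards, using Lemma 2.3(iii) with $h=0$. The resulting tolerance is
$$\sum_{i=1}^m8\Lambda\tau_i(\tau_i/s_i)^2\le216\Lambda t/m^2\le\xi.\qquad\square$$

The next lemma supplies the proportions in which runs will be joined. Put
$$w_0=\log(1+\sqrt2)=0.88137\ldots,\qquad\gamma=\frac{\log2}{w_0}=0.78643\ldots,\qquad\bar\eta=1-\gamma.$$
For $\eta\in[0,\bar\eta]$ define
$$v=2\eta,\quad w=\operatorname{arsinh}(\cosh v),\quad\alpha=e^{v-w},\quad\beta=e^{-v-w},\quad\theta=\alpha^{2(\gamma-\eta+1)/3}. \tag{2.9}$$
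At $\eta=0$ we get the silver proportions $\alpha=\beta=\sqrt2-1$.

**Lemma 2.5.** *We have $\alpha+\beta+\alpha\beta=1$ and $\frac14\le\beta\le\sqrt2-1\le\alpha\le\frac35$. Moreover,*
$$\alpha^{\gamma-\eta}+\beta^{\gamma+\eta}\le1,\qquad\theta+\beta^{2(\gamma+\eta)/3}\le1. \tag{2.10}$$

*Proof.* The identity is $2e^{-w}\sinh w+e^{-2w}=1$.

On $0\le v\le2\bar\eta<0.4272$, the derivative $w'=\sinh v/\sqrt{2+\sinh^2v}$ lies between $0.676v$ and $0.74v$. Hence
$$0.338v^2\le w-w_0\le0.37v^2.$$
It follows that $w_0\le w+v<1.38$ and $0.515<w-v\le w_0$, which gives the bounds on $\alpha$ and $\beta$.

For real $a,b$ we have
$$\log(\alpha^{a-b}+\beta^{a+b})=\log2-aw-bv+\log\cosh z,\qquad z=av+bw. \tag{2.11}$$

First take $a=\gamma$ and $b=\eta$. Then $\eta^2<0.0457$ and
$$2.454\eta\le z\le(2.4543+1.48\eta^2)\eta<0.54.$$
On this range, $\log\cosh z\le z^2/2-z^4/12+z^6/45\le z^2/2-0.076z^4$. So (2.11) is at most
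$$-1.063\eta^2-2\eta^2+(3.012\eta^2+3.69\eta^4)-2.75\eta^4=\eta^2(-0.051+0.94\eta^2)\le0.$$

Next take $a=(2\gamma+1)/3$ and $b=(v-1)/3$. Then $z=-w_0/3+sv$ with $1.12\le s\le1.152$. Using $\log\cosh z\le z^2/2$, we bound (2.11) by
$$-0.0627-0.289v^2+\frac{v-v^2}{3}+(0.0432-0.329v+0.664v^2).$$
This is at most $-0.0195+0.005v+0.042v^2<0$. □

## 3. Accelerated relaxed projection method

Fix $1<p<1/\gamma=\log_2(1+\sqrt2)$ and put $\sigma=1/p-\gamma>0$. Choose an integer $J\ge500$ such that, with $\delta=1/J$ and $\kappa=\exp(13\delta\log^2J)$,
$$2\sqrt\delta+\kappa\max\big\{4\delta^\sigma,\ (1+8\delta)(3/5)^\sigma\big\}\le1. \tag{3.1}$$
Every sufficiently large $J$ will do, and the choice depends only on $p$. Define
$$\eta(E)=\min\{\bar\eta,\max\{0,\bar\eta+\delta\log E\}\}\quad(E>0),\qquad\eta(0)=0.$$

Given $\Lambda>0$ and a level $\ell>0$, the following recursive procedure moves the current point. Its arguments satisfy $t>0$ and $0<\xi\le\delta$.

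**Procedure $\mathcal P(t,\xi)$.**

- **(P1)** If $\Lambda t\le1/8$, take short steps with the parameters (2.8) and return. Such a call is a *leaf*.
- **(P2)** Otherwise call $\mathcal P(\delta t,\xi/2)$, the *probe*. Let $\Gamma_0$ be its slope and put $E_*=t\Gamma_0^2/\ell$.
- **(P3)** If $E_*\ge1$, call $\mathcal P(\delta t,\xi/2)$ another $J-1$ times and return.
- **(P4)** If $E_*<1$, take $\alpha,\beta,\theta$ from (2.9) with $\eta=\eta(E_*)$. With $s=(1-\delta)t$, put
$$t_1=\alpha s,\qquad h=(\alpha\beta-\delta)s,\qquad t_2=(\beta+\delta)s,$$
$$\xi_1=\min\{\delta,(1-\delta)\theta\xi/\alpha^2\},\qquad\xi_2=(1-\delta)(1-\theta)\xi.$$
Call $\mathcal P(t_1,\xi_1)$, prolong its last step by the long step $h$, call $\mathcal P(t_2,\xi_2)$, and return.

**Algorithm 3.1.** Choose $x_0\notin S$ and $\Lambda_0>0$. Set $\Lambda=\Lambda_0$ and $\ell=F(x_0)/2$.

*Step 1.* Call $\mathcal P(2^j/\Lambda,\delta)$ for $j=0,1,2,\dots$ in succession. Interrupt all calls as soon as a short step produces a point $y$ that fails (2.4) or satisfies $F(y)\le\ell$. This $y$ becomes the current point.

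*Step 2.* If $F(y)=0$, stop. If (2.4) failed, double $\Lambda$. If $F(y)\le\ell$, replace $\ell$ by $F(y)/2$. Go to Step 1.

One execution of Step 1 is a *cycle*. One *iteration* is a short step together with its prolongation, if any:
$$x_{n+1}=y_n-h_ng_n.$$
If the algorithm stops, we continue the sequence as a constant.

**Remark 3.2.** Each subcall of $\mathcal P(t,\xi)$ has duration between $\delta t$ and $3t/5$, so the recursion is finite. An iteration uses one gradient and at most two values of each of $c$ and $q\circ A$. No step is rejected, and the recursion remembers only scalars.

A call is *complete* if it is carried to its end with admissible steps. The next two lemmas use no other property of the steps. For a call that is not a leaf, let $R_0,R_1,\dots$ be the reserves of its subcalls in order, and let $R'$ be the reserve of the part after the probe.

**Lemma 3.3.** *A complete call $\mathcal P(t,\xi)$ is a $\xi$-tight run of duration $t$. If it is not a leaf, its reserve $R$ satisfies*
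$$R\ge R_0+R',\qquad0\le R'\le t^2\Gamma_0^2,\qquad R_i\le2R'\quad(i\ge1). \tag{3.2}$$
*Furthermore,*
$$R\ge\sum_{i=0}^{J-1}(2i+1)R_i\quad\text{in case (P3)}, \tag{3.3}$$
$$R'\ge(1-\mu)R_1+\frac{\mu}{\beta^2}R_2\quad\text{for }\beta\le\mu\le\tfrac{15}{16}\quad\text{in case (P4)}. \tag{3.4}$$

*Proof.* Leaves are covered by Lemma 2.4. By induction the subcalls are tight, so their reserves are nonnegative.

In case (P3), joining backwards by Lemma 2.3(iii) gives the tolerance $\frac\xi2\sum_{i\le J}i^{-2}\le\xi$. Joining forwards by Lemma 2.3(ii) gives (3.3), and likewise $R'\ge R_i$ for $i\ge1$.

In case (P4), Lemma 2.5 gives $t_1+h+t_2=s$ and $t_1/7\le h<t_2$. Since $1-\alpha=\beta(1+\alpha)$, the constant of Lemma 2.3 for this join is
$$\bar M=\Big(\beta^2+\frac{2\delta}{1+\alpha}\Big)^{-1}\in\Big[\frac{15}{16\beta^2},\frac1{\beta^2}\Big].$$
Also $h^2\le(1-\delta)\beta^2t_1^2$. Thus Lemma 2.3(iii) applies, and the part after the probe has tolerance $\xi_2+\alpha^2\xi_1\le(1-\delta)\xi$. Attaching the probe adds $\delta^2\xi/2$, so the call is $\xi$-tight.

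Tightness of $\mathcal P(t_1,\xi_1)$ gives $h^2\Gamma_1^2\le\beta^2R_1$. Lemma 2.3(ii) with $M=\mu/\beta^2\in[s/t_2,\bar M]$ now yields (3.4). Taking $\mu=1/2$ gives $R_1,R_2\le2R'$.

In both cases, the remaining claims in (3.2) follow from Lemma 2.3(i) and (ii), applied to the probe and the part after it. □

We count iterations with the nondecreasing weight
$$\varphi(E)=\exp\int_0^E\frac{\eta(u)}u\,du\ \ge1.$$
It satisfies $\varphi(aE)\le a^{\bar\eta}\varphi(E)$ for $a\ge1$.

**Lemma 3.4.** *A complete call $\mathcal P(t,\xi)$ with $\Lambda t>\delta/8$ and reserve $R$ contains at most*
$$56J\,(\Lambda t)^{1/p}\,\varphi\Big(\frac R{t\ell}\Big)\big(\delta^{-3/2}+\xi^{-1/2}\big) \tag{3.5}$$
*short steps.*

*Proof.* A leaf has at most $7\xi^{-1/2}$ steps, so (3.5) holds for it. For other calls we use induction.

Let the subcalls have arguments $(t_i,\xi_i)$, and put $E=R/(t\ell)$ and $E_i=R_i/(t_i\ell)$. We have $\xi_i^{-1/2}\le\delta^{-1/2}+k_i\xi^{-1/2}$, where $k_i=\sqrt2$ for the probe and in case (P3), while in case (P4)
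$$k_1=\frac{\alpha}{\sqrt{(1-\delta)\theta}},\qquad k_2=\frac1{\sqrt{(1-\delta)(1-\theta)}}.$$
Therefore $\delta^{-3/2}+\xi_i^{-1/2}\le(1+\delta)\delta^{-3/2}+k_i\xi^{-1/2}$. It suffices to prove
$$\sum_i\omega_i\Big(\frac{t_i}t\Big)^{1/p}\frac{\varphi(E_i)}{\varphi(E)}\le1 \tag{3.6}$$
for each of the two choices $\omega_i=1+\delta$ and $\omega_i=k_i$.

*The probe.* By (3.2), $E_0\le E/\delta$. Its term in (3.6) is thus at most $2\delta^{1/p-\bar\eta}\le2\sqrt\delta$.

*Comparison with a power.* Write $\eta=\eta(E_*)$ and $r_i=E_i/E+2\delta^3$, with $0/0=0$. We claim that
$$\varphi(E_i)\le\kappa\,\varphi(E)\,r_i^\eta,\qquad i\ge1. \tag{3.7}$$
If $E_*=0$, then $\eta=0$ and $E_i=0$ by (3.2), so this is clear.

Let $E_*>0$. The function $u\mapsto\log\varphi(e^u)$ is convex and has a $\delta$-Lipschitz derivative, equal to $\eta$ at $\log E_*$. Hence
$$\varphi(E)\ge\varphi(E_*)(E/E_*)^\eta,$$
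$$\varphi(E')\le\kappa\,\varphi(E_*)(E'/E_*)^\eta\quad\text{whenever }\delta^5\le E'/E_*\le\delta^{-5}.$$
By (3.2), $E_i\le2E_*/\delta$, so we may take $E'=E_i+\delta^5E_*$. Tightness of the probe gives $E\ge(1-\delta)\delta^2E_*$, and therefore $E'/E\le r_i$. Since $\varphi(E_i)\le\varphi(E')$, (3.7) follows.

*Case (P3).* Here $\eta=\bar\eta$, and (3.3) gives $\sum_i(2i+1)r_i\le2J$. By Hölder's inequality and $\bar\eta+\gamma=1$,
$$\sum_{i=1}^{J-1}r_i^{\bar\eta}\le(2J)^{\bar\eta}\Big(\sum_{i=1}^Ji^{-\bar\eta/\gamma}\Big)^\gamma\le(2J)^{\bar\eta}\big(2J^{1-\bar\eta/\gamma}\big)^\gamma=2J^\gamma.$$
The terms of (3.6) with $i\ge1$ therefore total at most $4\kappa\delta^\sigma$.

*Case (P4).* For $\beta\le\mu\le15/16$, inequalities (3.2) and (3.4) give
$$(1-\mu)\alpha r_1+\mu r_2/\beta\le(1-\delta)^{-1}+8\delta^3\le1+2\delta.$$
By concavity,
$$(1-\mu)(\alpha r_1)^\eta+\mu(r_2/\beta)^\eta\le1+2\delta. \tag{3.8}$$
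We have $t_1/t\le\alpha$, $t_2/t\le(1+4\delta)\beta$, and both ratios are at most $3/5$. By (3.7), the two remaining terms of (3.6) total at most
$$\kappa(1+4\delta)(3/5)^\sigma\Big[\omega_1\alpha^{\gamma-\eta}(\alpha r_1)^\eta+\omega_2\beta^{\gamma+\eta}(r_2/\beta)^\eta\Big].$$
For $\omega_i=1+\delta$ take $\mu=\beta^{\gamma+\eta}$, and for $\omega_i=k_i$ take $\mu=1-\theta$. Both values lie in $[\beta,15/16]$, by Lemma 2.5, $\gamma+\eta\le1$ and $\theta\ge\alpha^2$. In both cases (2.10) gives
$$\omega_1\alpha^{\gamma-\eta}\le(1+\delta)(1-\mu),\qquad\omega_2\beta^{\gamma+\eta}\le(1+\delta)\mu.$$
By (3.8), the two terms total at most $\kappa(1+8\delta)(3/5)^\sigma$.

In either case (3.6) now follows from (3.1). □

Let $D=\operatorname{dist}(x_0,S)$, and let $B$ be the closed ball of radius $D$ about $P_Sx_0$. Let $L$ be a common Lipschitz constant on $B$ of $\nabla c$ and $\nabla(q\circ A)$, and put $\bar\Lambda=\max\{\Lambda_0,2L\}$. The algorithm uses none of these quantities.

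**Theorem 3.5.** *Assume that $S\neq\emptyset$ and that $c,q$ are convex with gradients Lipschitz on bounded sets. Let $1<p<\log_2(1+\sqrt2)$, and let $(x_n)$ be generated by Algorithm 3.1. Then:*

(i) *Every iteration has the form (1.3). In particular, $(x_n)$ is Fejér monotone.*

(ii) *There is a constant $K$, depending only on $p$ and $J$, such that for each $0<\varepsilon<F(x_0)$ we have $F(x_n)\le\varepsilon$ for some*
$$n\le K\left[\Big(\frac{\bar\Lambda D^2}{\varepsilon}\Big)^{1/p}+\log_2\frac{2\bar\Lambda F(x_0)}{\Lambda_0\,\varepsilon}\right].$$
*Consequently $\min_{n\le N}F(x_n)=O(N^{-p})$.*

(iii) *$F(x_n)\to0$, and $(x_n)$ converges weakly to the solution $x^*=\lim_nP_Sx_n$.*

*Proof.* (i) By Lemma 2.2, only the long steps in (P4) need checking. When such a step is taken, the probe and $\mathcal P(t_1,\xi_1)$ are complete. Lemmas 3.3 and 2.3(i) give
$$(1-\delta)\Gamma_1^2\le R_1/t_1^2\le\Gamma_0^2.$$
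Let $y=x-\tau g$ be the step being prolonged. By (2.6) and $h\le t/2$,
$$h\|g\|^2+e\le h\Gamma_1^2\le t\Gamma_0^2<\ell<F(y)\le F_x(y)+e.$$
The last two inequalities hold because this step caused no interruption. Thus Lemma 2.2 applies.

It follows that all $x_n$ lie in $B$, and so does each $y_n$, which lies between $x_n$ and $x_{n+1}$. On $B$ we have $F(z)\le F_x(z)+\frac L2\|z-x\|^2$. Hence (2.4) holds once $\Lambda\ge L$, and $\Lambda\le\bar\Lambda$ throughout.

(ii) Consider a cycle starting at distance $d$ from $S$, and put $\rho=\max\{1,\Lambda d^2/\ell\}$. We first show that it has at most
$$K_1\rho^{1/p} \tag{3.9}$$
iterations, where $K_1$ depends only on $p$ and $J$.

If a call in Step 1 is interrupted, complete it for the purpose of counting: replace the interrupting step and all later ones by exact proximal steps for $F$, and ignore the interruption rule. The result is a complete call with at least as many steps as were actually taken.

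By (i), each call of the cycle starts within distance $d$ of $S$. In (2.5), take for $z$ the solution nearest to its starting point. Its duration, reserve and endpoint then satisfy
$$R+2tF(b)\le d^2.$$
An uninterrupted call has $R\ge0$ and $F(b)>\ell$, so $2t<d^2/\ell$. Thus every call that is begun has $2^j\le\rho$. It also has $R/(t\ell)\le\rho2^{-j}$. By Lemma 3.4, its number of steps is at most a constant times
$$2^{j/p}(\rho2^{-j})^{\bar\eta}.$$
Since $1/p>\bar\eta$, summing over $2^j\le\rho$ proves (3.9).

The number $2\ell$ is always the value of $F$ at an iterate already produced. So it suffices to count the cycles with $2\ell>\varepsilon$. During them the ratio $\Lambda/\ell$ starts at $2\Lambda_0/F(x_0)$, at least doubles from one cycle to the next, and stays below $2\bar\Lambda/\varepsilon$. Their number is therefore at most the logarithm in (ii). Summing (3.9) with $\rho^{1/p}\le1+(\Lambda D^2/\ell)^{1/p}$ proves (ii).

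(iii) We may assume that the algorithm does not stop. There are then infinitely many cycles. Eventually $\Lambda$ is constant, (2.4) always holds, and each cycle starts at a point with $F=2\ell$. Moreover $\ell\to0$.

Consider such a cycle, starting at $x_k$. Put $V_k=\sum_{n\ge k}\|x_{n+1}-x_n\|^2$, which tends to zero by (2.2). The cycle consists of consecutive leaves, each of duration greater than $\delta/(8\Lambda)$.

A leaf starts at $a'=a-hg$, where $a$ is the end of the preceding leaf; for the first leaf $a'=a=x_k$. If the leaf is completed and ends at $b$, its reserve is nonnegative. Taking $z=a$ in (2.5) gives
$$F(b)\le F(a)+4\Lambda J\|a'-a\|^2.$$
Hence $F(a)\le2\ell+4\Lambda JV_k$ for every such $a$ in the cycle, and $\|a'-a\|\le\sqrt{V_k}$.

Short steps do not increase $F$, because $\Lambda\tau\le1$, (2.4) and (2.1) give
$$F(y)\le F_x(y)+\|y-x\|^2/(2\tau)\le F(x).$$
If $L_F$ is a Lipschitz constant of $F$ on $B$, every iterate of the cycle therefore satisfies
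$$F(x_n)\le2\ell+4\Lambda JV_k+L_F\sqrt{V_k}.$$
So $F(x_n)\to0$. Since $F$ is weakly lower semicontinuous, all weak cluster points lie in $S$, and Lemma 2.1 finishes the proof. □

The same algorithm benefits from an error bound without knowing its constant.

**Corollary 3.6.** *Suppose in addition that $F\ge\nu\operatorname{dist}(\cdot,S)^2$ on $B$ for some $\nu>0$. Then, for every integer $k\ge1$,*
$$\|x_n-x^*\|^2\le\frac{4F(x_0)}{\nu\,2^k}\quad\text{for all}\quad n\ge K_1\Big(1+\frac{2\bar\Lambda}\nu\Big)^{1/p}\Big(k+\log_2\frac{\bar\Lambda}{\Lambda_0}\Big).$$

*Proof.* By Fejér monotonicity, each cycle has $d^2\le2\ell/\nu$, so (3.9) bounds its length by $K_1(1+2\bar\Lambda/\nu)^{1/p}$. Within $k+\log_2(\bar\Lambda/\Lambda_0)$ cycles an iterate with $F\le2^{-k}F(x_0)$ is reached. Finally, $\operatorname{dist}(x_n,S)$ is nonincreasing and $\|x_n-x^*\|\le2\operatorname{dist}(x_n,S)$. □

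**Corollary 3.7.** *Let $f:\mathcal H\to\mathbb R$ be convex with gradient Lipschitz on bounded sets, and suppose that its minimum value $f^*$ is attained and known. For each $1<p<\log_2(1+\sqrt2)$, Algorithm 3.1 selects factors $\lambda_n\in(0,1]$ for which*
$$x_{n+1}=x_n-\lambda_n\frac{f(x_n)-f^*}{\|\nabla f(x_n)\|^2}\nabla f(x_n)$$
*converges weakly to a minimizer and satisfies $\min_{n\le N}f(x_n)-f^*=O(N^{-p})$.*

*Proof.* Take $c=f-f^*$ and $q=0$. Unless $x_n$ is a minimizer, $T_n=\{z:c(x_n)+\langle\nabla f(x_n),z-x_n\rangle\le0\}$. Apply Theorem 3.5. □

**Remark 3.8.** Every consistent SFP with computable projections is covered, with no smoothness of the sets. Take $c=\frac12\operatorname{dist}(\cdot,C)^2$ and $q=\frac12\operatorname{dist}(\cdot,Q)^2$, so that $L=\max\{1,\|A\|^2\}$. Then
$$\min_{n\le N}\max\{\operatorname{dist}(x_n,C),\operatorname{dist}(Ax_n,Q)\}=O(N^{-p/2}).$$
The proofs also apply unchanged to any finite number of smooth convex constraints.

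**Remark 3.9.** The rate in Theorem 3.5(ii) concerns the best iterate. The constant $K$ is very large, so the result identifies an achievable order and does not establish practical efficiency. We do not prove that the endpoint $p=\log_2(1+\sqrt2)$ is attainable by (1.3), or that it cannot be exceeded.
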